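# Efficient, Differentially Private Estimators of a Bounded Parameter: A Converse and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith (2008) obtained efficient, $\epsilon$-differentially private estimators for $\epsilon=\omega(n^{-1/6})$ by adding Laplace noise to a statistic of low global sensitivity. We prove two limits on improving this result.

First, no other kind of mechanism does better. Consider any i.i.d. model with a bounded real parameter and uniformly square-integrable influence functions. Let $\epsilon\le1$ be nonincreasing, with $\sqrt n\,\epsilon$ increasing to infinity. If some $(\epsilon,o(\epsilon))$-private estimator is uniformly efficient, in the sense of mean-square asymptotic linearity, then so is a Laplace mechanism with the same $\epsilon$.

Second, when nuisance parameters are allowed, the properties of the maximum likelihood estimator that Smith uses imply nothing stronger than his bound. We give a model with these properties in which efficient private estimators exist if and only if $\epsilon=\omega(n^{-1/6})$.

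## 1 Introduction

An estimator computed from confidential data should reveal little about any one record, and it should waste as little of the sample as possible. Smith [22] showed that these goals are compatible in well-behaved parametric models. His estimator averages the bias-corrected maximum likelihood estimator (MLE) over disjoint blocks of the data and adds Laplace noise. Given $n$ observations and a parameter space of diameter $\Lambda$, it is $\epsilon$-differentially private. The noise and the remaining bias raise its mean squared error by a relative amount

$$O\big(\Lambda^{6/5}n^{-1/5}\epsilon^{-6/5}\big).\tag{1}$$

It is therefore asymptotically efficient when $\epsilon=\omega(n^{-1/6})$.

Two features of this result invite improvement. The noise is calibrated to *global* sensitivity, which is a worst case over all data sets, however unlikely they are under the model. Also, the exponent $1/6$ comes from balancing that noise against the bias of a block, so it appears to be an artifact of the construction. This paper shows that neither feature can be improved in general.

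**Sensitivity and Private Estimation.** The Laplace mechanism is due to Dwork et al. [11]. Many later methods were designed to avoid its worst-case calibration, including smooth sensitivity [21], propose-test-release [10] and inverse sensitivity [2]. Another approach replaces a given statistic by a Lipschitz extension or approximation [6, 8, 16].

Several optimality results are known. For a single counting query, discrete Laplace noise is universally optimal [12]. For hypothesis tests, approximate and pure privacy have the same sample complexity up to constants when $\delta=O(\epsilon)$ [1]. Closest to our converse, Asi, Ullman and Zakynthinou [3] showed that the inverse sensitivity mechanism, applied to an optimal robust estimator, is optimal for low-dimensional problems; see also [14]. Their equivalence passes through $\Theta(\log n/\epsilon)$ corruptions, and it loses a constant factor in the error and a polynomial factor in the failure probability. It does not preserve efficiency or produce a statistic of low global sensitivity.

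The exponent $1/6$ has been improved under additional assumptions. Smith [23] reduced the noise when the block estimates have bounded normalized third moments. Avella-Medina [4] showed that, for M-estimators with bounded estimating functions, the noise is negligible once $\epsilon$ exceeds $n^{-1/2}$ by logarithmic factors. McMillan, Smith and Ullman [18] obtained the non-private rate in one-parameter exponential families for $\epsilon=\Omega(n^{-1/2})$.

On the negative side, the private minimax error for a mean under a bounded $q$-th moment has order $n^{-1}+(n\epsilon)^{-2(q-1)/q}$ [5, 15]. Our lower bound uses the same rare outliers as those papers, with $q=5/2$. Their bounds hold up to constant factors, so they show no cost of privacy when $\epsilon=\omega(n^{-1/6})$, which is the range that (1) addresses. Being minimax bounds, they also leave open efficiency at each fixed distribution, which is the notion used in [22].

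**Our Contribution.** Our main result is a converse to Smith's approach. It applies to a bounded real parameter in any i.i.d. model, parametric or not, whose influence functions are uniformly square-integrable. Suppose $\epsilon\le 1$ is nonincreasing and $\sqrt n\,\epsilon$ increases to infinity. Then a uniformly efficient $(\epsilon,o(\epsilon))$-private estimator exists *if and only if* some uniformly efficient statistic has global sensitivity $o(\epsilon/\sqrt n)$ (Theorem 3.1). In this setting, data-dependent noise and approximate privacy do not extend the range of $\epsilon$ for which efficiency is possible.

The same construction preserves, up to a constant, any monotone minimax rate that decays no faster than $1/(n\epsilon)$ (Theorem 3.2). It uses the given private estimator as a black box, and polynomially many calls suffice.

We then show that (1) is the best bound that follows from the variance and bias properties used in [22] (Theorem 4.1). For the mean of a three-parameter family of normal mixtures, (1) is optimal in the worst case over the family, in all of $n$, $\epsilon$ and $\Lambda$, when $\Lambda\ge 8$, $\epsilon\le1/64$ and $n\epsilon\ge\Lambda^6$. In a larger, nonparametric model, no private estimator is efficient at every distribution unless $\epsilon=\omega(n^{-1/6})$.

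Both examples have nuisance parameters. In a one-parameter model we prove a narrower statement: no choice of block estimator takes Smith's algorithm beyond the exponent $1/6$ in the worst case, although a different statistic does (Theorem 4.4).

## 2 Definitions

A model is a set $\mathcal P$ of distributions on a space $D$, together with a parameter $\theta:\mathcal P\to\Theta=[-\Lambda/2,\Lambda/2]$. An *estimator* $T$ is a sequence of randomized maps $T_n:D^n\to\mathbb R$, and a *statistic* is a deterministic estimator. We drop the index $n$ when it is clear.

We write $x$ for a fixed data set and $X=(X_1,\dots,X_n)$ for an i.i.d. sample from $P$. The mean squared error is

$$J_T(P)=\mathrm E_P\big(T(X)-\theta(P)\big)^2 .$$

We use the notation $v_+=\max(v,0)$ and $\|Z\|_2=(\mathrm E Z^2)^{1/2}$. The letter $c$ denotes an absolute constant that may change from line to line.

**Differential Privacy.** Let $d(x,x')$ be the number of positions in which $x$ and $x'$ differ. The two data sets are *neighbors* if $d(x,x')=1$.

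**Definition 2.1.** $T$ is *$(\epsilon,\delta)$-private* if $\Pr(T(x)\in F)\le e^\epsilon\Pr(T(x')\in F)+\delta$ for all neighbors $x,x'$ and all measurable sets $F$. It is *$\epsilon$-private* if this holds with $\delta=0$.

Throughout, $0<\epsilon\le1$. Changing one position at a time gives two standard bounds for data sets at distance $d$:

$$|\Pr(T(x)\in F)-\Pr(T(x')\in F)|\le d(\epsilon+\delta),\tag{2}$$

$$\Pr(T(x')\in F)\le e^{d\epsilon}\big(\Pr(T(x)\in F)+d\delta\big).\tag{3}$$

**Sensitivity.** A statistic $g$ has (global) sensitivity at most $L$ if $|g(x)-g(x')|\le L$ for all neighbors. Let $\mathsf{Lap}(b)$ have density $e^{-|z|/b}/(2b)$. The *Laplace estimator* $g+\mathsf{Lap}(L/\epsilon)$ is $\epsilon$-private [11], and its mean squared error is $J_g+2L^2/\epsilon^2$.

**Efficiency.** Let $\psi_P$ be the efficient influence function of $\theta$ at $P$. It has mean zero and variance $V(P)$. In a one-parameter model it is the score divided by the Fisher information, and $V$ is the inverse of that information. The first-order approximation to an efficient estimator is

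$$Y_P(x)=\theta(P)+\frac1n\sum_{i=1}^n\psi_P(x_i).$$

**Definition 2.2.** $T$ is *efficient* if $\limsup_n nJ_T(P)\le V(P)$ for every $P\in\mathcal P$. It is *uniformly efficient* if

$$\sup_{P\in\mathcal P}\ n\,\mathrm E_P\big(T(X)-Y_P(X)\big)^2\to0 .$$

The first notion is the one in [22]. The second is the usual asymptotic linearity criterion [24, Lemmas 8.14 and 25.23], required uniformly and in mean square. It implies both efficiency and asymptotic normality.

We say the influence functions are *uniformly square-integrable* if $\sup_P \mathrm E_P[\psi_P^2\,\mathbf 1\{|\psi_P|>b\}]\to0$ as $b\to\infty$. In that case $\sup_P V(P)<\infty$, and

$$\sup_{n,P}\big\|\big(\sqrt n\,|Y_P(X)-\theta(P)|-M\big)_+\big\|_2\to0\qquad\text{as }M\to\infty.\tag{4}$$

To see (4), split $\psi_P$ into a bounded centered part and a centered remainder of small variance. The normalized sums of the first part have bounded fourth moments, and those of the second have small variance.

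**Smith's Estimator.** Split the data into $k$ disjoint blocks $B_1,\dots,B_k$ of size $t$. Given a block estimator $\hat\theta_t$ with values in $\Theta$, the estimator of [22] is

$$T^*(x)=\frac1k\sum_{i=1}^k\hat\theta_t(B_i)+\mathsf{Lap}\Big(\frac{\Lambda}{k\epsilon}\Big).\tag{5}$$

Its analysis uses three facts about $\hat\theta_t$: it is asymptotically normal, its variance is at most $(1+o(1))V/t$, and its bias is $O(t^{-3/2})$.

## 3 From a Private Estimator to a Statistic of Low Sensitivity

The main result is the following equivalence.

**Theorem 3.1.** *Suppose the influence functions are uniformly square-integrable. Let $\epsilon_n$ be nonincreasing, with $\sqrt n\,\epsilon_n$ nondecreasing and unbounded. The following are equivalent.*

1. *Some $(\epsilon_n,\delta_n)$-private estimator with $\delta_n=o(\epsilon_n)$ is uniformly efficient.*
2. *Some statistic of sensitivity $o(\epsilon_n/\sqrt n)$ is uniformly efficient.*
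3. *Some $\epsilon_n$-private Laplace estimator is uniformly efficient.*

There is also a finite-sample version for general rates, which needs no influence functions.

**Theorem 3.2.** *Let $\epsilon_t$ and $\alpha_t$ be positive, nonincreasing sequences with $t\epsilon_t\alpha_t$ nondecreasing. Suppose that for every $t\le n$ there is an $(\epsilon_t,\epsilon_t/6)$-private estimator $T_t$ with $\sup_PJ_{T_t}(P)\le\alpha_t^2$. Then some $\epsilon_n$-private Laplace estimator $T'$ on $n$ observations satisfies*

$$\sup_PJ_{T'}(P)\le c\Big(\alpha_n^2+\frac{\Lambda^2}{n^2\epsilon_n^2}\Big).$$

For fixed $\Lambda$ this bound is $O(\alpha_n^2)$, because $n\epsilon_n\alpha_n\ge\epsilon_1\alpha_1$. The second term cannot be dropped in general, since the range of a statistic of sensitivity $L$ has diameter at most $nL$.

It is not enough to take the expectation of $T(x)$ as the statistic. Privacy bounds its sensitivity only by about $\epsilon$ times the spread of $T(x)$, and on atypical data sets that spread can be of order $\Lambda$.

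Instead, we score each candidate value $z$ by the evidence that $\theta<z$, using the *logarithm* of $\Pr(T(x)\ge z)$. If $T$ is efficient, its own randomness is negligible on typical data. The score then rises by a large multiple of $1/\epsilon$ over an interval of length $o(n^{-1/2})$. More distant candidates need larger scores, and we obtain them by running $T$ on many disjoint blocks and adding up the evidence.

The construction uses three familiar ingredients. Adding over blocks is sample-and-aggregate [21, 22]. Using all block sizes at once resembles the combination of median-of-means intervals in [9]. The last step is a version of McShane's extension formula [19], with the score in place of a distance.

Fix sequences $\epsilon_t,\alpha_t$ with the monotonicity properties in Theorem 3.2, and $(\epsilon_t,\delta_t)$-private estimators $T_t$. The construction has parameters $\kappa\ge1$, $M\ge1$ and an integer $t_0\le n$. Put $\beta=e^{-\kappa}/2$, and assume that

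$$\delta_t\le\beta\epsilon_t\qquad\text{for }t_0\le t\le n.\tag{6}$$

The *scales* are $k=1,16,16^2,\dots,K$, where $K$ is the largest power of $16$ not exceeding $n/t_0$. At scale $k$ the block size is $t=t(k)=\lfloor n/k\rfloor$, so $t\ge t_0$ and $t\ge n/(2k)$. Monotonicity gives

$$\epsilon_t\alpha_t\le2k\,\epsilon_n\alpha_n,\qquad\alpha_n\le\alpha_t\le2k\,\alpha_n.\tag{7}$$

Define

$$d_k=\frac{k\kappa}{8\epsilon_{t(k)}},\qquad\tau_1=0,\qquad\tau_k=2M\alpha_{t(k)}\quad(k>1),$$

$$H=\frac\Lambda2+M\alpha_n,\qquad L=\frac{1024M}{\kappa}\,\epsilon_n\alpha_n+\frac{128\,t_0\Lambda}{n}.$$

---

**Algorithm 1.** On input $x\in D^n$:

1. At each scale $k$, split the first $kt$ entries of $x$ into consecutive blocks $B_1,\dots,B_k$ of size $t=t(k)$.
2. For a block $B$ of size $t$ and $z\in\mathbb R$, let $q(B,z)$ be $\Pr(T_t(B)\ge z)$, clipped to the interval $[\beta,1/2]$. Put
$$\phi(B,z)=\frac1{2\epsilon_t}\ln\frac1{2q(B,z)}\ \in\ \Big[0,\frac{4d_k}k\Big].$$
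3. Compute the scores
$$s_k(x,z)=\Big(\sum_{i=1}^k\phi(B_i,z-\tau_k)-2d_k\Big)_+ .$$
4. Output
$$g(x)=\max\Big\{-H,\ \sup_{|z|\le H}\big(z-L\max_ks_k(x,z)\big)\Big\}.$$

---

The output lies in $[-H,H]$. The scores are left-continuous in $z$, so the supremum can be taken over a countable set and $g$ is measurable.

**Lemma 3.3.** *The statistic $g$ has sensitivity at most $L$.*

*Proof.* Let $B,B'$ be neighboring blocks of size $t$, and write $q=q(B,z)$ and $q'=q(B',z)$. We claim that $q\le e^{2\epsilon_t}q'$. This is clear if $q'=1/2$. Otherwise $\Pr(T_t(B')\ge z)\le q'$. Privacy, (6) and the bound $q'\ge\beta$ then give

$$\Pr(T_t(B)\ge z)\le(e^{\epsilon_t}+\epsilon_t)q'\le e^{2\epsilon_t}q'.$$

The claim follows, since also $\beta\le q'$.

Hence $\phi(\cdot,z)$ has sensitivity at most $1$. Each entry of $x$ lies in at most one block at a given scale, so $s_k(\cdot,z)$ has sensitivity at most $1$ as well. Suprema preserve a common bound on sensitivity, and the lemma follows. ∎

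To analyze accuracy, let $r(B,y)$ be the least $r\ge0$ such that $\Pr(|T_t(B)-y|>r)\le\beta$. Chebyshev's inequality and the triangle inequality give

$$r(B,y)^2\le\beta^{-1}\,\mathrm E\big(T_t(B)-y\big)^2,\qquad r(B,y')\le r(B,y)+|y-y'|.\tag{8}$$

Fix $P$ and write $\theta=\theta(P)$. At each scale $k>1$, let $Z_k$ be the $(k/4)$-th largest of the numbers $r(B_1,\theta),\dots,r(B_k,\theta)$.

**Lemma 3.4.** *For every data set $x$ and every real $y$, we have $|g(x)-y|\le W$, where*

$$W=r(x,y)+\big(|y-\theta|-M\alpha_n\big)_++\max_{k>1}\big(Z_k-M\alpha_{t(k)}\big)_+ .$$

*The last term is taken to be zero if $K=1$.*

*Proof.* We first check that

$$Ld_k\ge2\tau_{16k}\quad(k<K),\qquad Ld_K\ge2H.\tag{9}$$

For $k<K$, put $t'=t(16k)$. Since $\epsilon_{t(k)}\le\epsilon_{t'}$, inequality (7) at scale $16k$ gives

$$\frac{2\tau_{16k}}{d_k}\le\frac{32M\epsilon_{t'}\alpha_{t'}}{k\kappa}\le\frac{1024M}\kappa\epsilon_n\alpha_n\le L.$$

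For the top scale, use $K>n/(16t_0)$ together with (7):

$$\frac{2H}{d_K}=\frac{(8\Lambda+16M\alpha_n)\,\epsilon_{t(K)}}{K\kappa}\le\frac{128t_0\Lambda}n+\frac{32M}\kappa\epsilon_n\alpha_n\le L.$$

Next, at every scale, at least three quarters of the blocks satisfy

$$r(B_i,y)\le\tau_k+W.$$

For $k=1$ the only block is $x$, and $r(x,y)\le W$. For $k>1$, at least three quarters of the blocks have $r(B_i,\theta)\le Z_k$. For these, (8) gives

$$r(B_i,y)\le Z_k+|y-\theta|\le M\alpha_{t(k)}+M\alpha_n+W\le\tau_k+W.$$

For each such block, $\phi(B_i,z-\tau_k)$ equals $0$ when $z\le y-W$, and equals $4d_k/k$ when $z>y+W+2\tau_k$. Therefore

$$s_k(x,z)=0\ \text{ if }z\le y-W,\qquad s_k(x,z)\ge d_k\ \text{ if }z>y+W+2\tau_k.\tag{10}$$

Note also that $|y|\le\Lambda/2+|y-\theta|\le H+W$.

We now bound $g(x)$ from below. If $y-W<-H$, then $g(x)\ge -H> y-W$. Otherwise $z=y-W$ lies in $[-H,H]$ and all its scores vanish, so again $g(x)\ge y-W$.

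For the upper bound, we have $-H\le y+W$, so it suffices to consider $z\in(y+W,H]$. Let $k$ be the largest scale with $z>y+W+2\tau_k$. Such a scale exists because $\tau_1=0$. The excess $z-y-W$ is at most $2\tau_{16k}$ if $k<K$, and at most $2H$ if $k=K$. In both cases (9) and (10) give $z-Ls_k(x,z)\le y+W$. ∎

**Lemma 3.5.** *Suppose that $\mathrm E_P\,r((X_1,\dots,X_t),\theta)^2\le A\alpha_t^2$ for $t_0\le t\le n$, and that $M^2\ge32A$. Then every function $Y=Y(X)$ of the sample satisfies*

$$\|g(X)-Y\|_2\le\beta^{-1/2}\|T_n(X)-Y\|_2+\big\|(|Y-\theta|-M\alpha_n)_+\big\|_2+\frac{cA^2}{M^3}\,\alpha_n.$$

*Proof.* Apply Lemma 3.4 with $y=Y$, and use (8) for the first term of $W$. It remains to bound the last term.

The blocks at one scale are independent. Markov's inequality and a union bound over sets of $k/4$ blocks give, for $v>0$,

$$\Pr(Z_k>v\alpha_t)\le\binom k{k/4}\Big(\frac A{v^2}\Big)^{k/4}\le\Big(\frac{16A}{v^2}\Big)^{k/4}.$$

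For $k\ge16$, integration and (7) yield

$$\mathrm E(Z_k-M\alpha_t)_+^2\le\alpha_t^2\int_M^\infty2v\Big(\frac{16A}{v^2}\Big)^{k/4}dv\le4k^2\alpha_n^2M^2\Big(\frac{16A}{M^2}\Big)^{k/4}.$$

Since $16A/M^2\le1/2$, the sum over all scales is at most

$$4\alpha_n^2M^2\Big(\frac{16A}{M^2}\Big)^4\sum_{k\ge16}k^2\,2^{4-k/4}\le\frac{cA^4}{M^6}\,\alpha_n^2 .$$

This sum bounds the second moment of the maximum. ∎

*Proof of Theorem 3.2.* Take $\kappa=t_0=1$ and $M=14$. Then $\beta>1/6$, so (6) holds, and by (8) we may take $A=6$. Lemma 3.5 with $Y=\theta$ gives $J_g\le c\alpha_n^2$. By Lemma 3.3, the sensitivity of $g$ is at most $L\le c(\epsilon_n\alpha_n+\Lambda/n)$. Let $T'=g+\mathsf{Lap}(L/\epsilon_n)$. ∎

*Proof of Theorem 3.1.* Statement 2 implies statement 3 because the added noise has variance $o(1/n)$. Statement 3 is a special case of statement 1.

Now let $T$ be as in statement 1. Put $\alpha_t=t^{-1/2}$ and $A=2+2\sup_PV(P)$. Fix an integer $M\ge\sqrt{32A}$, and let $\kappa=M^2$. By uniform efficiency and $\delta_t=o(\epsilon_t)$, there is $t_0=t_0(M)$ such that for all $t\ge t_0$,

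$$\delta_t\le\beta\epsilon_t\qquad\text{and}\qquad\sup_P\mathrm E_P(T_t-Y_P)^2\le\beta/t.$$

For a sample $B$ of size $t\ge t_0$, both parts of (8) then give

$$\mathrm E_P\,r(B,\theta)^2\le2\,\mathrm E_P\,r(B,Y_P(B))^2+2V(P)/t\le A/t.$$

The constant $A$ does not depend on $M$.

Let $g^M$ be the output of Algorithm 1 with these parameters, and apply Lemma 3.5 with $Y=Y_P(X)$. The first term of that bound is $o(n^{-1/2})$ uniformly in $P$. By (4),

$$\limsup_{n\to\infty}\ \sup_P\sqrt n\,\|g^M-Y_P\|_2\le\eta(M),$$

where $\eta(M)\to0$ as $M\to\infty$. Since $\sqrt n\,\epsilon_n\to\infty$, we also have

$$\lim_{n\to\infty}\frac{\sqrt n\,L}{\epsilon_n}=\frac{1024}M.$$

Choose an increasing sequence $n_M\ge\max\{t_0(M),e^{M^2}\}$ such that, for $n\ge n_M$, these two quantities are at most $\eta(M)+1/M$ and $1025/M$ respectively. Use $g^M$ when $n_M\le n<n_{M+1}$. The resulting statistic satisfies statement 2. ∎

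**Without Uniformity.** Let $\epsilon_n$ be as in Theorem 3.1. Suppose $T$ is $(\epsilon_n,\epsilon_n/6)$-private, has finite mean squared error, and satisfies $n\mathrm E_P(T-Y_P)^2\to0$ only for each fixed $P$. Take $\kappa=t_0=1$ and any sequence $M=M_n\to\infty$. At each $P$, Lemma 3.5 applies for large $n$ with $A=\sup_t tJ_{T_t}(P)/\beta$. Thus $g$ has the same pointwise property as $T$, with sensitivity $O(M_n\epsilon_n/\sqrt n)$. In this setting a Laplace estimator loses at most an arbitrarily slowly growing factor in $\epsilon$.

**Computation.** Algorithm 1 uses exact tail probabilities. These can be replaced by simulation without giving up pure privacy.

**Lemma 3.6.** *There is an $\epsilon_n$-private estimator $\widetilde T$ such that $\mathrm E(\widetilde T(x)-g(x))^2\le cL^2/\epsilon_n^2$ for every $x$. It uses $\mathrm{poly}(n,1/\epsilon_n,e^\kappa)$ real operations and calls to the estimators $T_t$.*

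*Proof.* Write $\epsilon=\epsilon_n$, and put $\zeta=\beta\epsilon/n$ and $\gamma=\epsilon e^{-n\kappa}/12$. There are at most $2n$ blocks in all. Run $T_t$ independently $N=\lceil\zeta^{-2}\ln(4n/\gamma)\rceil$ times on each block. Let $\tilde g$ be the output of Algorithm 1 with empirical tail probabilities. The scores are now step functions with polynomially many jumps, so the supremum is a finite maximum.

By the Dvoretzky–Kiefer–Wolfowitz inequality [17], an empirical tail function has uniform error above $\zeta$ with probability at most $2e^{-2N\zeta^2}$. With probability at least $1-\gamma$, every $\phi$ is therefore accurate to within $\zeta/(2\epsilon\beta)=1/(2n)$. On this event $|\tilde g-g|\le L$.

Let $b=6L/\epsilon$ and $\widetilde T=\tilde g+\mathsf{Lap}(b)$. By (9), we always have $|\tilde g-g|\le2H\le Ld_K\le bn\kappa$. The ratio of the density of $\widetilde T(x)$ to that of $g(x)+\mathsf{Lap}(b)$ thus lies between

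$$(1-\gamma)e^{-\epsilon/6}\ge e^{-\epsilon/3}\qquad\text{and}\qquad e^{\epsilon/6}+\gamma e^{n\kappa}\le e^{\epsilon/3}.$$

Since $g+\mathsf{Lap}(b)$ is $(\epsilon/6)$-private, $\widetilde T$ is $\epsilon$-private. Finally,

$$\mathrm E(\widetilde T-g)^2\le L^2+\gamma(bn\kappa)^2+2b^2\le4b^2.\qquad∎$$

The proofs of Theorems 3.1 and 3.2 use $\kappa\le\ln n$ and $\kappa=1$, respectively. In both cases $\widetilde T$ has the stated accuracy and makes $\mathrm{poly}(n/\epsilon_n)$ calls.

## 4 A Lower Bound Matching Smith's Estimator

We now estimate the mean $\theta(P)$ of a distribution on $\mathbb R$, so that $V(P)$ is its variance. We use two models.

- $\mathcal M$ consists of all distributions with $\mathrm E|X_1|^{5/2}<\infty$ whose mean lies in the interior of $\Theta$.
- For $\Lambda\ge8$, the submodel $\mathcal N$ consists of the mixtures $(1-w)N(u,1)+wN(u+a,1)$ with
$$|u|\le1,\quad0\le w\le1,\quad a\ge0,\quad wa^2\le1,\quad wa^{5/2}\le\Lambda^{3/2}.$$

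On $\mathcal N$ we have $|\theta|\le2$ and $1\le V\le2$.

The unconstrained MLE of the mean is the sample mean in both cases. The nonparametric likelihood is maximized by the empirical distribution. The family of two-component normal mixtures with unit variances is closed under exponential tilting, and the likelihood equation in that direction equates the fitted mean with $\bar X$. As the block estimator $\hat\theta_t$ in (5), we take this MLE projected onto $\Theta$.

**Theorem 4.1.** *The estimator $\hat\theta_t$ is asymptotically normal, has variance at most $V/t$, and has bias $O(t^{-3/2})$ at every $P\in\mathcal M$. On $\mathcal N$, the constant in the bias bound is absolute. Moreover:*

*(a) Let $\Lambda\ge8$, $\delta\le\epsilon\le1/64$ and $n\epsilon\ge\Lambda^6$. Every $(\epsilon,\delta)$-private estimator $T$ satisfies*

$$\sup_{P\in\mathcal N}\big(nJ_T(P)-V(P)\big)\ge\frac1{400}\,\Lambda^{6/5}n^{-1/5}\epsilon^{-6/5}.$$

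*Smith's estimator attains this bound up to an absolute constant.*

*(b) Fix $\Lambda$, and let $\delta_n=o(\epsilon_n)$. An $(\epsilon_n,\delta_n)$-private estimator that is efficient on $\mathcal M$ exists if and only if $n^{1/6}\epsilon_n\to\infty$. In that case Smith's estimator is efficient.*

We begin with the upper bounds.

**Lemma 4.2.** *The estimator $\hat\theta_t$ has the stated properties. If $n\epsilon\ge\Lambda$, $t=\lceil(n\epsilon/\Lambda)^{2/5}\rceil\le n/2$ and $k=\lfloor n/t\rfloor$, then*

$$J_{T^*}(P)\le V(P)/n+O\big((\Lambda/n\epsilon)^{6/5}\big).$$

*The implied constant depends only on $P$ and $\Lambda$, and it is absolute on $\mathcal N$.*

*Proof.* Asymptotic normality follows from the central limit theorem. Projection is $1$-Lipschitz, so it does not increase variance.

Let $m=\mathrm E|X_1-\theta|^{5/2}$. The Fuk–Nagaev inequality [20, Corollary 1.8] states that, for absolute constants $c_1,c_2>0$,

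$$\Pr(|\bar X_t-\theta|>v)\le c_1mt^{-3/2}v^{-5/2}+2e^{-c_2tv^2/V}.$$

Let $v_0$ be the distance from $\theta$ to the boundary of $\Theta$. The absolute bias is at most the integral of this probability over $v>v_0$. Using $e^{-s}\le s^{-2}$, it is at most

$$c\,m\,v_0^{-3/2}t^{-3/2}+c\,V^2v_0^{-3}t^{-2}.$$

On $\mathcal N$ we have $m\le c\Lambda^{3/2}$ and $v_0\ge\Lambda/4$, so this is at most $ct^{-3/2}$.

Finally, $kt\ge n-t\ge n/2$, and hence

$$J_{T^*}\le\frac Vn+\frac{2Vt}{n^2}+O(t^{-3})+\frac{8\Lambda^2t^2}{n^2\epsilon^2}.$$

Substituting the value of $t$ completes the proof. ∎

For the lower bounds we must keep the term $V/n$ exactly. We use the van Trees inequality [13] with its remainder term. We then compare the remainders under two distributions, in the spirit of the constrained risk inequality of Brown and Low [7].

Let $P_0$ be standard normal or compactly supported. Define $P_u$ by $dP_u\propto e^{ux}dP_0$, and let $\theta_u$ and $V_u$ be its mean and variance. Draw $U$ from the density $\lambda(u)=\ell^{-1}\cos^2(\pi u/2\ell)$ on $[-\ell,\ell]$, and then draw the sample $X$ from $P_U$. Put

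$$S=\frac{\lambda'(U)}{\lambda(U)}+\sum_{i=1}^n(X_i-\theta_U).$$

**Lemma 4.3.** *We have $\mathrm ES^2=n\,\mathrm EV_U+\pi^2/\ell^2$. Every bounded, possibly randomized, estimator $T$ satisfies*

$$\mathrm E\Big(T(X)-\theta_U-\frac Sn\Big)^2=\mathrm E\Big(J_T(P_U)-\frac{V_U}n\Big)+\frac{\pi^2}{n^2\ell^2}.$$

*Proof.* The two parts of $S$ are uncorrelated, and $\int\lambda'^2/\lambda=\pi^2/\ell^2$. This proves the first formula.

The variable $S$ is the derivative in $u$ of the logarithm of the joint density of $(U,X)$. Since $\lambda(\pm\ell)=0$ and $d\theta_u/du=V_u$, integration by parts gives $\mathrm E[(T-\theta_U)S]=\mathrm EV_U$. Expanding the square proves the second formula. ∎

In both lower bounds we may assume that $T$ takes values in $\Theta$. Projection onto $\Theta$ preserves privacy and does not increase the error.

*Proof of Theorem 4.1(a).* Let $\mathcal E=\sup_{P\in\mathcal N}(J_T(P)-V(P)/n)$. Set

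$$w=\frac1{4n\epsilon},\qquad a=\Big(\frac{\Lambda^{3/2}}w\Big)^{2/5},\qquad\Delta=wa=(w\Lambda)^{3/5}.$$

Then $wa^2=(w\Lambda^6)^{1/5}\le1$. Thus, for $|u|\le1$, both $P_u=N(u,1)$ and $Q_u=(1-w)N(u,1)+wN(u+a,1)$ belong to $\mathcal N$.

Draw $(U,X)$ as above with $\ell=1$. Form $X'$ by adding $a$ to each entry of $X$ independently with probability $w$. Given $U$, the result is a sample from $Q_U$, whose mean is $U+\Delta$. Define

$$R=T(X)-U-S/n,\qquad R'=T(X')-\Delta-U-S/n.$$

We can view $T(X')-\Delta$ as a randomized estimator computed from $X$. Its mean squared error at $P_u$ is $J_T(Q_u)$. Applying Lemma 4.3 twice gives

$$\mathrm ER^2\le\mathcal E+\frac{\pi^2}{n^2},\qquad\mathrm ER'^2\le\mathcal E+\frac{wa^2}n+\frac{\pi^2}{n^2}.\tag{11}$$

Given $(U,X)$, the expected distance between $X$ and $X'$ is $nw$. By (2), the conditional laws of $R$ and $R'+\Delta$ are within $2\epsilon nw=1/2$ in total variation. It follows that

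$$\Pr(R\ge\Delta/2)+\Pr(R'<-\Delta/2)\ge1/2,$$

and therefore $\mathrm ER^2+\mathrm ER'^2\ge\Delta^2/8$.

The extra terms in (11) are smaller than this. We have $wa^2/n=4\epsilon\Delta^2\le\Delta^2/16$. Also $w\Lambda\le1$, so $\Delta\ge w\Lambda\ge128/n$. Hence

$$\mathcal E\ge\frac{\Delta^2}{32}-\frac{\pi^2}{n^2}\ge\frac{\Delta^2}{64}\ge\frac1{400}\Big(\frac\Lambda{n\epsilon}\Big)^{6/5}.$$

The matching upper bound is Lemma 4.2. ∎

*Proof of Theorem 4.1(b).* Sufficiency follows from Lemma 4.2. For necessity, suppose that $T$ is private and efficient, and that $\epsilon_n=O(n^{-1/6})$ along a subsequence. All limits below are taken along this subsequence.

We first find a neighborhood on which the error is uniformly of order $1/n$. Equip the distributions that have a finite moment of order $5/2$ with the distance

$$\|P-Q\|=\int(1+|x|^{5/2})\,d|P-Q|.$$

This space is complete, and $\mathcal M$ is open in it. Each $J_{T_n}$ is continuous because $T_n$ is bounded. The sets

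$$F_j=\{P\in\mathcal M:\ nJ_{T_n}(P)\le j\text{ for all }n\}$$

are therefore closed in $\mathcal M$, and by efficiency they cover $\mathcal M$. By Baire's theorem, some $F_j$ contains an open ball of the full space. Compactly supported distributions are dense, so we may take the center $P_0$ of the ball to be compactly supported. Write $3\rho$ for its radius.

Choose $\ell>0$ such that $\|P_u-P_0\|<\rho$ for $|u|\le\ell$. Draw $(U,X)$ as above, and let $R=T(X)-\theta_U-S/n$. We have $nJ_T(P_u)\le j$ and $\limsup nJ_T(P_u)\le V_u$ for each such $u$. Lemma 4.3 and the reverse Fatou lemma give

$$n\,\mathrm ER^2\to0.\tag{12}$$

Next, fix a large constant $M$, and define $w$ and $a$ by

$$wa=M/\sqrt n,\qquad wa^{5/2}=\rho.$$

Then $a$ has order $n^{1/3}$, and $nw$ has order $n^{1/6}$. Form $X'$ by replacing each entry of $X$ by $a$, independently with probability $w$. Let $Q_u$ be the law of one entry of $X'$ given $U=u$. Uniformly in $u$,

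$$\|Q_u-P_u\|\le\rho+o(1),\qquad\sqrt n\,\big(\theta(Q_u)-\theta_u\big)=M+o(1).$$

In particular, $Q_u\in F_j$ for large $n$.

Let $R'=T(X')-\theta_U-S/n$. For any $m>0$, apply (3) conditionally on $(U,X,X')$ when $d(X,X')\le m/\epsilon_n$, and bound the probability of the opposite event by Markov's inequality. This gives

$$\Pr\big(\sqrt n|R'|>1\big)\le\frac{nw\epsilon_n}m+e^m\Big(\Pr\big(\sqrt n|R|>1\big)+\frac{m\delta_n}{\epsilon_n}\Big).$$

Here $nw\epsilon_n=O(1)$, and the second term tends to zero by (12) and $\delta_n=o(\epsilon_n)$. Since $m$ is arbitrary, $\Pr(\sqrt n|R'|>1)\to0$.

Finally, write

$$\sqrt n\,\big(\theta(Q_U)-\theta_U\big)=\sqrt n\,\big(\theta(Q_U)-T(X')\big)+\sqrt n\,R'+\frac S{\sqrt n}.$$

For large $n$, the first term on the right has second moment at most $j$, and the last has second moment at most $\mathrm EV_U+1$. With probability at least $1/2-o(1)$, the right side is therefore at most

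$$2\sqrt j+1+2\sqrt{\mathrm EV_U+1}.$$

This bound does not depend on $M$, whereas the left side equals $M+o(1)$. Taking $M$ large gives a contradiction. ∎

**Averaging in a One-Parameter Model.** Theorem 3.1 would be false if the statistic were required to be an average of block estimates. Consider Bernoulli observations with success probability $p\in[1/4,3/4]$, parametrized by

$$\theta=h(p)=(p-\tfrac12)+(p-\tfrac12)_+^3\ \in\ \Theta=[-1,1].$$

The second derivative of $h$ is Lipschitz. By Taylor's theorem, the unconstrained MLE $h(\bar X_t)$ has bias $b_1(p)/t+O(t^{-3/2})$, where $b_1(p)=p(1-p)h''(p)/2$ is Lipschitz. Subtracting $b_1(\bar X_t)/t$ leaves bias $O(t^{-3/2})$, so Smith's analysis applies.

The statistic $h(\bar X_n)$ is uniformly efficient and has sensitivity $O(1/n)$. It gives a uniformly efficient Laplace estimator whenever $\epsilon=\omega(n^{-1/2})$. No refinement of the bias correction allows (5) to match this.

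**Theorem 4.4.** *In this Bernoulli model, let $\epsilon=n^{-a}$ for a constant $a>1/6$. For each $n$, choose any $k,t$ with $kt\le n$ and any function $G:\{0,1\}^t\to\mathbb R$. Let $\Lambda_G$ be at least the diameter of the range of $G$. Then the estimator*

$$T=\frac1k\sum_{i=1}^kG(B_i)+\mathsf{Lap}\Big(\frac{\Lambda_G}{k\epsilon}\Big)$$

*satisfies $n\sup_pJ_T(p)\to\infty$.*

*Proof.* Suppose that $\sup_pJ_T(p)=O(1/n)$ along a subsequence, and let $\mu(p)=\mathrm E_pG$. The bias of $T$ is $\mu-h$, so $|\mu-h|=O(n^{-1/2})$ uniformly. In particular, $\Lambda_G\ge1/4$ for large $n$. The variance of the noise is also $O(1/n)$, so $\Lambda_Gt=O(n^{1/2-a})$. Thus $t=O(n^{1/2-a})$ and $\Lambda_G=O(\sqrt n)$.

The likelihood of a block is a product of $t$ factors that are linear in $p$. Its $j$-th derivative, divided by the likelihood, is $j!$ times the $j$-th elementary symmetric polynomial in the $t$ scores. The scores are independent, centered and of variance at most $6$, so this polynomial has second moment at most $(6t)^j/j!$. By the Cauchy–Schwarz inequality,

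$$|\mu^{(j)}(p)|\le\Lambda_G\sqrt{j!}\,(6t)^{j/2}\qquad(j\ge1).$$

Choose $b>0$ with $(1/2-a)/2<b<1/6$, and put $s=n^{-b}$. For a fixed $j\ge2$, take the $j$-th finite difference at the points

$$\tfrac12+s,\quad\tfrac12,\quad\dots,\quad\tfrac12-(j-1)s.$$

For $h$ this difference equals $s^3$. For $\mu$ it is at most $s^j\sup|\mu^{(j)}|$ in absolute value. Hence

$$n^{-3b}=s^3\le O(n^{-1/2})+O\big(\sqrt n\,(s\sqrt t)^j\big).$$

The product $s\sqrt t$ is bounded by a negative power of $n$. For a large enough constant $j$, the right side is therefore $O(n^{-1/2})$. This contradicts $3b<1/2$. ∎
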